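# A DIRECT PROOF OF PROTO-DIFFERENTIABILITY FOR SUBGRADIENT MAPPINGS OF FULLY AMENABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** First-order conditions in optimization are inclusions of the form $v\in\partial f(x)$. To see how their solutions respond to a change in $v$, one needs a derivative of the set-valued mapping $\partial f$. The proto-derivative of Rockafellar [15] is such a derivative: it is the limit, when there is one, of magnified copies of the graph.

Poliquin [9, Theorem 4.6] proved that this limit exists when $f$ is "amenable" at $\bar x$ (the present-day term is *fully amenable*). This means that $f=g\circ F$ near $\bar x$, with $g$ convex and piecewise linear-quadratic, $F$ of class $C^2$, and the basic constraint qualification in force. His theorem states that for each $\bar v\in\partial f(\bar x)$ the mapping $\partial f$ is proto-differentiable at $\bar x$ relative to $\bar v$, that
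$$(\partial f)'_{\bar x,\bar v}=\partial\big(\tfrac12 f''_{\bar x,\bar v}\big),$$
and that $f''_{\bar x,\bar v}+\rho\|\cdot\|^2$ is convex for some $\rho>0$. Here $f''_{\bar x,\bar v}$ is the second-order epi-derivative; see Section 2.

The proofs known to us rest on two substantial theorems. The first, due to Rockafellar [14], is the existence of $f''_{\bar x,\bar v}$; see also [17, Theorem 13.14]. Its proof was simplified, and its hypotheses weakened, by Mohammadi, Mordukhovich and Sarabi [5] and by Mohammadi and Sarabi [6]. In each version the hard half is an upper estimate. One selects a parabolic arc through a dual pair of auxiliary programs, and then makes the arc feasible through metric regularity or subregularity.

The second theorem carries convergence of functions over to their subgradients. In [9] an inf-convolution reduces this step to the convex case [16], which depends on Attouch's theorem [1]. Later treatments use a nonconvex extension of Attouch's theorem [10], or Moreau envelopes of prox-regular functions; see [11] and [17, Theorem 13.40]. For normal cone mappings, Gfrerer and Mordukhovich [3] work with the graph directly, but they too build a second-order arc from duality and subregularity.

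In Section 4 we prove the whole of Poliquin's theorem without either of these two theorems. No parabolic arc, duality theorem or metric regularity estimate enters the argument. The only facts quoted are standard ones about convex functions and first-order subgradients, and the existence of $f''_{\bar x,\bar v}$ comes out as a by-product.

An example shows the idea. Let $F(x)=x_2-x_1^2$ and let $g$ be the indicator of $\{0\}$, so that $f$ is the indicator of a parabola. Along the tangent direction $\eta=(1,0)$ we have $f(t\eta)=\infty$ for all $t>0$, which is why arcs are usually needed. However, $g(t\nabla F(0)\eta)=0$. We therefore test the subgradient inequality of $g$ at the *linearized* point $F(\bar x)+t\nabla F(\bar x)\eta$, without asking whether it is a value of $F$. This one inequality controls the limits of both the subgradients and the function values (Proposition 4.2). One minimization then shows that every candidate limit is attained (Proposition 4.3).

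We have not found this argument in the literature, but most of its ingredients are old. Lemma 3.3 is essentially [17, Proposition 13.9], the compactness argument of Lemma 3.4 appears in [9], and Lemma 4.1 is the easy half of Rockafellar's theorem. All three are proved below. Testing at values of $F$, instead of at linearized points, is the usual proof that amenable functions are prox-regular [17, Proposition 13.32]. The minimization in Proposition 4.3 is the proximal device of Minty [4] and Moreau [7], familiar from proofs of Attouch's theorem; an auxiliary minimization is also used in [3, Theorem 3.3].

**2. Proto-derivatives and second-order epi-derivatives.** Let $C_t$, $t>0$, be subsets of a Euclidean space. A point lies in $\limsup_{t\downarrow0}C_t$ if, for some sequence $t_k\downarrow0$, it is the limit of points that belong to $C_{t_k}$ for all large $k$. It lies in $\liminf_{t\downarrow0}C_t$ if this is so for every sequence $t_k\downarrow 0$. Both sets are closed, and when they agree we say that $C_t$ converges to their common value.

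A set-valued mapping $\Gamma$ is *proto-differentiable* at $x$ relative to $v\in\Gamma(x)$ when the sets
$$\frac{\operatorname{gph}\Gamma-(x,v)}{t}$$
converge as $t\downarrow0$. Their limit is the graph of the *proto-derivative* $\Gamma'_{x,v}$.

A function $f:\mathbf R^n\to\mathbf R\cup\{\infty\}$, finite at $x$, is *twice epi-differentiable* at $x$ relative to $v$ when the epigraphs of the functions
$$\xi\mapsto\frac{f(x+t\xi)-f(x)-t\langle v,\xi\rangle}{(1/2)t^2}$$
converge to the epigraph of a function $f''_{x,v}$ with $f''_{x,v}(0)>-\infty$.

As in [9], $\partial$ denotes the set of Clarke subgradients; the proof reads the same for limiting subgradients. We use three elementary rules for a function $h$ that is finite at $x$ and closed (lower semicontinuous) near $x$; see [2] and [17].

* If $x$ is a local minimizer of $h$, then $0\in\partial h(x)$.
* If $q$ is of class $C^2$, then $\partial(h+q)(x)=\partial h(x)+\nabla q(x)$.
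* If $h$ is convex, then $\partial h(x)$ is the subdifferential of convex analysis.

The closed unit ball is written $B$.

**3. Amenable functions and their multipliers.** A function $g:\mathbf R^m\to\mathbf R\cup\{\infty\}$ is called *piecewise linear-quadratic* when $\operatorname{dom}g$ is a finite union of polyhedra, on each of which $g$ agrees with a polynomial of degree at most two. Such a function is closed.

*Definition* 3.1. A function $f:\mathbf R^n\to\mathbf R\cup\{\infty\}$ is *amenable* at $\bar x\in\operatorname{dom}f$ if it agrees near $\bar x$ with $g\circ F$, where $g$ is convex and piecewise linear-quadratic, $F:\mathbf R^n\to\mathbf R^m$ is of class $C^2$, and the *basic constraint qualification* holds:
$$w\in N_{\operatorname{dom}g}(F(\bar x)),\quad w\nabla F(\bar x)=0\quad\Longrightarrow\quad w=0. \tag{3.1}$$

In the product $w\nabla F(\bar x)$, the vector $w$ is a row. As in [9], the starting point is the first-order chain rule.

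THEOREM 3.2. (Rockafellar [13]; see also [17, 10.6 and 10.25]) *Let $g$ be closed, proper and convex, let $F$ be of class $C^2$, and let* (3.1) *hold at a point $\bar x\in\operatorname{dom}(g\circ F)$. Then, for all $x\in\operatorname{dom}(g\circ F)$ near $\bar x$,*
$$\partial(g\circ F)(x)=\{w\nabla F(x):w\in\partial g(F(x))\}.$$

From now on $f$ is amenable at $\bar x$ and $\bar v\in\partial f(\bar x)$. After translating the variables and subtracting a constant, we may assume that
$$\bar x=0,\qquad F(0)=0,\qquad g(0)=0.$$
Put $A=\nabla F(0)$. By Theorem 3.2 the set of multipliers
$$W=\{w\in\partial g(0):wA=\bar v\}$$
is nonempty.

We need two lemmas, one for each hypothesis in Definition 3.1. The first says that the second-order behavior of $g$ can be read off along rays.

LEMMA 3.3. *Let $w\in\partial g(0)$. For every $y$ the limit*
$$q_w(y)=\lim_{t\downarrow0}\frac{g(ty)-t\langle w,y\rangle}{t^2}$$
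*exists in $[0,\infty]$. Moreover, if $t_k\downarrow0$ and $y_k\to y$, then*
$$\liminf_{k\to\infty}\frac{g(t_ky_k)-t_k\langle w,y_k\rangle}{t_k^2}\ge q_w(y).$$

*Proof.* Subtracting $\langle w,\cdot\rangle$ from $g$, we may assume that $w=0$, so that $g\ge0$. Let $\alpha=\liminf_k g(t_ky_k)/t_k^2$. It suffices to show that $\limsup_{t\downarrow0}g(ty)/t^2\le\alpha$, since the case $y_k=y$ then gives the existence of the limit.

Suppose $\alpha<\infty$. Pass to a subsequence along which the quotients tend to $\alpha$ and the points $t_ky_k$ lie in a single polyhedral piece $P$. Then $0\in P$, and on $P$ we have $g=\langle a,\cdot\rangle+Q$ with $Q$ a quadratic form. Near $0$ the polyhedron $P$ coincides with a closed cone $K$. This cone contains $y_k$ for large $k$, and hence contains $y$. Since $g\geq0$, we have $\langle a,\cdot\rangle\ge0$ on $K$. Therefore
$$\langle a,y_k\rangle/t_k+Q(y_k)\to\alpha$$
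forces $\langle a,y\rangle=0$ and $Q(y)\le\alpha$. For small $t$ we get $g(ty)/t^2=Q(y)\le\alpha$. ∎

LEMMA 3.4. *Suppose that $x_k\to0$, $w_k\in\partial g(F(x_k))$ and $w_k\nabla F(x_k)\to\bar v$. Then a subsequence of $(w_k)$ converges to a point of $W$. In particular, $W$ is compact.*

*Proof.* For $y\in\operatorname{dom}g$ we have
$$g(y)\ge g(F(x_k))+\langle w_k,y-F(x_k)\rangle, \tag{3.2}$$
and $\liminf_k g(F(x_k))\ge0$ because $g$ is closed. If $(w_k)$ is unbounded, then along a subsequence $\|w_k\|\to\infty$ and $w_k/\|w_k\|$ tends to a unit vector $w$ with $wA=0$. Dividing (3.2) by $\|w_k\|$ gives $\langle w,y\rangle\le0$ on $\operatorname{dom}g$, contrary to (3.1). So $(w_k)$ has a cluster point $w$. It satisfies $wA=\bar v$, and (3.2) gives $g\ge\langle w,\cdot\rangle$; thus $w\in W$. For the last assertion take $x_k=0$. ∎

**4. The proto-derivative of the subgradient mapping.** We keep the setting of Section 3, and write $H=\nabla^2F(0)$, a symmetric bilinear mapping from $\mathbf R^n\times\mathbf R^n$ to $\mathbf R^m$. The objects whose limits we seek are
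$$f_t(\xi)=\frac{f(t\xi)-t\langle\bar v,\xi\rangle}{t^2},\qquad \Gamma_t=\{(\xi,u):\bar v+tu\in\partial f(t\xi)\}.$$

We begin by naming the limits. Let
$$\theta(\xi)=\lim_{t\downarrow0}\frac{g(tA\xi)-t\langle\bar v,\xi\rangle}{t^2},\qquad
\psi(\xi)=\theta(\xi)+\tfrac12\max_{w\in W}\langle w,H(\xi,\xi)\rangle. \tag{4.1}$$
By Lemma 3.3 the limit exists, and $\theta(\xi)=q_w(A\xi)$ for every $w\in W$. As a pointwise limit of nonnegative convex functions, $\theta$ is nonnegative and convex. Also $\psi(0)=0$.

Fix $\delta>0$ and $\rho>0$ such that $f=g\circ F$ on $\delta B$ and
$$\langle w,H(\xi,\xi)\rangle\ge-\rho\|\xi\|^2\quad\text{for } w\in W,\ \xi\in\mathbf R^n, \tag{4.2}$$
$$f(x)\ge\langle\bar v,x\rangle-\tfrac\rho2\|x\|^2\quad\text{for } x\in\delta B. \tag{4.3}$$
Both hold for large $\rho$: the first because $W$ is compact, the second because $g(F(x))\ge\langle w,F(x)\rangle=\langle\bar v,x\rangle+O(\|x\|^2)$ for any $w\in W$.

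By (4.2), the function $\hat\psi=\psi+\frac\rho2\|\cdot\|^2$ is the sum of $\theta$ and a maximum of positive semidefinite quadratic forms. It is therefore proper and convex. Let $G$ be the set of pairs $(\xi,u)$ such that $\psi(\xi)$ is finite and
$$\psi(\eta)\ge\psi(\xi)+\langle u,\eta-\xi\rangle-\tfrac\rho2\|\eta-\xi\|^2\quad\text{for all }\eta. \tag{4.4}$$
Equivalently, $u+\rho\xi$ is a subgradient of $\hat\psi$ at $\xi$ in the sense of convex analysis.

We shall show that $\Gamma_t$ converges to $G$ and that $\operatorname{epi}f_t$ converges to $\operatorname{epi}\psi$. The first step is a lower estimate.

LEMMA 4.1. *If $t_k\downarrow0$ and $\xi_k\to\xi$, then $\liminf_k f_{t_k}(\xi_k)\ge\psi(\xi)$.*

*Proof.* Put $y_k=F(t_k\xi_k)/t_k=A\xi_k+\frac12t_kH(\xi,\xi)+o(t_k)$. For $w\in W$ and large $k$,
$$f_{t_k}(\xi_k)=\frac{g(t_ky_k)-t_k\langle w,y_k\rangle}{t_k^2}+\frac{\langle w,y_k-A\xi_k\rangle}{t_k}.$$
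By Lemma 3.3 the lower limit is at least $\theta(\xi)+\frac12\langle w,H(\xi,\xi)\rangle$. Now maximize over $w\in W$. ∎

The next proposition is the heart of the proof.

PROPOSITION 4.2. *Suppose that $t_k\downarrow0$, $(\xi_k,u_k)\in\Gamma_{t_k}$ and $(\xi_k,u_k)\to(\xi,u)$. Then $(\xi,u)\in G$ and $f_{t_k}(\xi_k)\to\psi(\xi)$.*

*Proof.* Let $\beta=\limsup_k f_{t_k}(\xi_k)$. It is enough to prove that
$$\psi(\eta)\ge\beta+\langle u,\eta-\xi\rangle-\tfrac\rho2\|\eta-\xi\|^2\quad\text{for all }\eta. \tag{4.5}$$
Indeed, $\eta=0$ gives $\beta<\infty$, and $\eta=\xi$ gives $\beta\le\psi(\xi)$. Lemma 4.1 then shows that $f_{t_k}(\xi_k)\to\psi(\xi)=\beta$, and (4.5) becomes (4.4).

Put $x_k=t_k\xi_k$. By Theorem 3.2, for large $k$ there is $w_k\in\partial g(F(x_k))$ with $w_k\nabla F(x_k)=\bar v+t_ku_k$. Passing to a subsequence, we may assume that $f_{t_k}(\xi_k)\to\beta$ and, by Lemma 3.4, that $w_k\to w\in W$.

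Fix $\eta$, and write the subgradient inequality for $g$ at the linearized point $t_kA\eta$:
$$g(t_kA\eta)\ge f(x_k)+\langle w_k,\,t_kA\eta-F(x_k)\rangle. \tag{4.6}$$
The expansions
$$F(x_k)=t_kA\xi_k+\tfrac12t_k^2H(\xi,\xi)+o(t_k^2),\qquad \nabla F(x_k)=A+t_kH(\xi,\cdot)+o(t_k)$$
give $t_kA\eta-F(x_k)=t_k\nabla F(x_k)(\eta-\xi_k)+t_k^2r_k$, where
$$r_k\to-\tfrac12H(\xi,\xi)-H(\xi,\eta-\xi)=\tfrac12H(\eta-\xi,\eta-\xi)-\tfrac12H(\eta,\eta).$$
Since $w_k\nabla F(x_k)=\bar v+t_ku_k$, inequality (4.6) reads
$$\frac{g(t_kA\eta)-t_k\langle\bar v,\eta\rangle}{t_k^2}\ge f_{t_k}(\xi_k)+\langle u_k,\eta-\xi_k\rangle+\langle w_k,r_k\rangle.$$
In the limit,
$$\theta(\eta)+\tfrac12\langle w,H(\eta,\eta)\rangle\ge\beta+\langle u,\eta-\xi\rangle+\tfrac12\langle w,H(\eta-\xi,\eta-\xi)\rangle.$$
The left side is at most $\psi(\eta)$, so (4.2) yields (4.5). ∎

Thus $\limsup_{t\downarrow0}\Gamma_t\subset G$. To reach a prescribed point of $G$, we produce points of $\Gamma_t$ by minimization and let Proposition 4.2 identify their limit.

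PROPOSITION 4.3. *Let $(\eta,p)\in G$ and $t_k\downarrow0$. Then there are pairs $(\xi_k,u_k)\to(\eta,p)$ with $(\xi_k,u_k)\in\Gamma_{t_k}$ for all large $k$.*

*Proof.* Put $z=p+2\rho\eta$. The function
$$h_k(\xi)=f_{t_k}(\xi)+\rho\|\xi\|^2-\langle z,\xi\rangle$$
is lower semicontinuous on the ball $(\delta/t_k)B$, so it has a minimizer $\xi_k$ there. By (4.3),
$$0=h_k(0)\ge h_k(\xi_k)\ge\tfrac\rho2\|\xi_k\|^2-\|z\|\,\|\xi_k\|.$$
Hence $(\xi_k)$ is bounded, and for large $k$ the point $\xi_k$ is interior to the ball. Then $t_k\xi_k$ is a local minimizer of
$$t_k^2h_k(x/t_k)=f(x)+\rho\|x\|^2-\langle\bar v+t_kz,x\rangle.$$
It follows that $(\xi_k,u_k)\in\Gamma_{t_k}$, where $u_k=z-2\rho\xi_k=p+2\rho(\eta-\xi_k)$.

Let $\xi$ be any cluster point of $(\xi_k)$, and put $u=p+2\rho(\eta-\xi)$. By Proposition 4.2, $(\xi,u)\in G$. Adding the inequality (4.4) for $(\xi,u)$, evaluated at $\eta$, to the one for $(\eta,p)$, evaluated at $\xi$, we obtain
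$$0\ge\langle u-p,\eta-\xi\rangle-\rho\|\eta-\xi\|^2=\rho\|\eta-\xi\|^2.$$
So $\xi=\eta$. Therefore $\xi_k\to\eta$ and $u_k\to p$. ∎

Poliquin's theorem now follows, together with the existence of the epi-derivative that appears in it.

THEOREM 4.4. *Let $f$ be amenable at $\bar x$ in the sense of Definition* 3.1, *and let $\bar v\in\partial f(\bar x)$. Then $f$ is twice epi-differentiable and $\partial f$ is proto-differentiable at $\bar x$ relative to $\bar v$, with*
$$(\partial f)'_{\bar x,\bar v}(\xi)=\partial\big(\tfrac12f''_{\bar x,\bar v}\big)(\xi)\quad\text{for all }\xi.$$
*In addition, $f''_{\bar x,\bar v}+\rho\|\cdot\|^2$ is convex for some $\rho>0$.*

*Proof.* By Propositions 4.2 and 4.3, $\Gamma_t$ converges to $G$. So $\partial f$ is proto-differentiable, and $G$ is the graph of its proto-derivative.

Lemma 4.1 gives $\limsup_{t\downarrow0}\operatorname{epi}f_t\subset\operatorname{epi}\psi$. For the other inclusion, let $(\eta,\alpha)\in\operatorname{epi}\psi$ with $\eta$ in the relative interior of $\operatorname{dom}\psi$. The convex function $\hat\psi$ has a subgradient at $\eta$ [12, Theorem 23.4], so $(\eta,p)\in G$ for some $p$. Given $t_k\downarrow0$, Propositions 4.3 and 4.2 provide $\xi_k\to\eta$ with $f_{t_k}(\xi_k)\to\psi(\eta)\le\alpha$. Hence $(\eta,\alpha)$ belongs to the closed set $\liminf_{t\downarrow0}\operatorname{epi}f_t$. Such points are dense in $\operatorname{epi}\psi$, by the convexity of $\hat\psi$ and the line segment principle [12, Theorem 6.1]. So $\operatorname{epi}f_t$ converges to $\operatorname{epi}\psi$.

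Since $\psi(0)=0$, the function $f$ is twice epi-differentiable, with $f''_{\bar x,\bar v}=2\psi$. Consequently $f''_{\bar x,\bar v}+\rho\|\cdot\|^2=2\hat\psi$ is convex. Finally, $\psi$ is closed because its epigraph is a limit set, and therefore
$$\partial\psi(\xi)=\partial\hat\psi(\xi)-\rho\xi=\{u:(\xi,u)\in G\}=(\partial f)'_{\bar x,\bar v}(\xi).\qquad∎$$

*Remark* 4.5. The identity $f''_{\bar x,\bar v}=2\psi$ is Rockafellar's formula [14], quoted as Theorem 3.4 in [9]. Indeed, the directional derivative of $g$ satisfies $g'_0(A\xi)\ge\langle\bar v,\xi\rangle$. When the inequality is strict, $\theta(\xi)=\infty$. When equality holds, $2\theta(\xi)$ is by definition the term $\gamma_{F(\bar x)}(\nabla F(\bar x)\xi)$ of that formula.

*Remark* 4.6. Apart from making $g$ closed, the piecewise linear-quadratic structure was used only in Lemma 3.3. That lemma also holds for any closed proper sublinear $g$, since its quotient is then $(g(y)-\langle w,y\rangle)/t$, with a nonnegative lower semicontinuous numerator. The same proof therefore gives the conclusions of Theorem 4.4 for such $g$, provided $F$ is of class $C^2$, $F(\bar x)=0$ and (3.1) holds. These are the decomposable functions of Shapiro [18]. Their twice epi-differentiability was obtained earlier through parabolic regularity; see [6] and [8, Proposition 3.7].

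## REFERENCES

1. H. Attouch, *Variational convergence for functions and operators* (Pitman, Boston, 1984).
2. F. H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).
3. H. Gfrerer and B. S. Mordukhovich, *Second-order variational analysis of parametric constraint and variational systems*, SIAM J. Optim. 29 (2019); arXiv:1711.07082.
4. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.
5. A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, *Variational analysis of composite models with applications to continuous optimization*, Math. Oper. Res. 47 (2022); arXiv:1905.08837.
6. A. Mohammadi and M. E. Sarabi, *Twice epi-differentiability of extended-real-valued functions with applications in composite optimization*, SIAM J. Optim. 30 (2020); arXiv:1911.05236.
7. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France 93 (1965), 273–299.
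8. W. Ouyang and A. Milzarek, *Variational properties of decomposable functions. Part I: Strict epi-calculus and applications*, arXiv:2311.07267.
9. R. A. Poliquin, *Proto-differentiation of subgradient set-valued mappings*, Canad. J. Math. 42 (1990), 520–532.
10. ——— *An extension of Attouch's theorem and its application to second-order epi-differentiation of convexly composite functions*, Trans. Amer. Math. Soc. 332 (1992), 861–874.
11. R. A. Poliquin and R. T. Rockafellar, *Prox-regular functions in variational analysis*, Trans. Amer. Math. Soc. 348 (1996), 1805–1838.
12. R. T. Rockafellar, *Convex analysis* (Princeton University Press, 1970).
13. ——— *Extensions of subgradient calculus with applications to optimization*, Nonlinear Anal. 9 (1985), 665–698.
14. ——— *First- and second-order epi-differentiability in nonlinear programming*, Trans. Amer. Math. Soc. 307 (1988), 75–108.
15. ——— *Proto-differentiability of set-valued mappings and its applications in optimization*, Ann. Inst. H. Poincaré Anal. Non Linéaire 6 (1989), 449–482.
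16. ——— *Generalized second derivatives of convex functions and saddle functions*, Trans. Amer. Math. Soc. 322 (1990), 51–77.
17. R. T. Rockafellar and R. J-B Wets, *Variational analysis* (Springer, Berlin, 1998).
18. A. Shapiro, *On a class of nonsmooth composite functions*, Math. Oper. Res. 28 (2003), 677–692.
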